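\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{Day-to-day congestion pricing with Poisson demand: Bellman's equation at every demand level and the optimal cost under heavy demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gehlot, Honnappa and Ukkusuri modeled day-to-day congestion pricing as an average cost Markov decision process with finitely many toll vectors. Tomorrow's demand is Poisson, and its mean is a parameter $\theta$ divided by today's system travel time. They established Bellman's equation for piecewise linear travel times and sufficiently small $\theta$. We treat every $\theta$, allow exact BPR travel times with a common exponent, and solve the problem asymptotically as $\theta\to\infty$ on a fixed network. For piecewise linear travel times, the differential cost and the inverse of the contraction gap are bounded by polynomials in $\theta$, whereas the classical minorization argument gives exponential bounds. The optimal cost has five regimes, determined by one number $s_+$ computed from the travel times and tolls. Its order is $\sqrt\theta$ for $s_+>1/2$, $\theta^{1-s_+}$ for $0<s_+<1/2$ and $\theta$ for $s_+<0$, with logarithmic corrections at the two boundaries. An explicit threshold policy is optimal up to a constant factor on every network. If $s_+\ge1/2$, or if the routes are parallel, it is asymptotically optimal and we identify the leading constant. For BPR travel times with exponent $a\ne1$ we also find the leading term. It has order $\theta^{a/(1+a)}$ for $a<1$ and $\theta^a$ for $a>1$.
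\end{abstract}

\section{Introduction}
Congestion pricing changes both the routes that people take today and their willingness to travel tomorrow. Day-to-day models describe this delayed response; \citet{WH} give a survey. The delay can destabilize an equilibrium and produce oscillations \citep{Hor,CC}, and several studies design controls that restore stability or efficiency \citep{ISW,MKWS}. \citet{RB} posed day-to-day pricing with fixed demand as an average cost Markov decision process (MDP).

The closest work to ours is that of \citet{GHU}, who made demand random and elastic. In their MDP the next day's demand is Poisson with mean $\theta/TSTT$, where $TSTT$ is the current total system travel time. Their main result is that Bellman's equation has a solution, so that the optimal average cost is constant and a stationary policy attains it. The result has two restrictions. First, the Bureau of Public Roads (BPR) travel time functions are replaced by piecewise linear ones. Second, the required weighted sup-norm contraction is verified only when $\bar m e^{\bar m}$ is below a constant determined by the network and tolls. Here $\bar m$ is an upper bound on the mean demand and is proportional to $\theta$, so the condition fails for all large $\theta$. The optimal cost and tolls are then studied by computation, which suggests that tolls should be higher on days of low demand.

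The general theory of average cost MDPs gives broad conditions for optimality equations, optimality inequalities and stationary optimal policies \citep{FKZ,FL,XGC}. For the present model, existence for every $\theta$ already follows from the minorization argument of \citet{Ross}. We record this and claim no novelty for the argument. It bounds recurrence times and differential costs only by quantities exponential in $\theta$, and it identifies neither the optimal cost nor a good policy. How strong is the contraction when demand is heavy? What is the optimal cost, and which tolls attain it? To our knowledge these questions have not been answered for this model.

We use several known ideas. Approximating a Bellman operator by Taylor expansion is the approach of \citet{BGH}, whose bounds concern discounted problems. Adding a corrector to a test function is the perturbed test function method \citep{Kus}. At low demand our chain, observed every second day, resembles a critical branching process with immigration \citep{Pakes}. This is a case of Lamperti's problem \citep{Lam}, in which invariant measures of uncontrolled chains are known to follow power laws \citep{DKW}. Our comparison of invariant measures uses the dual kernel of \citet{Sieg}. The main task here is to join the diffusive and branching scales with estimates that hold uniformly over policies.

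The contributions are as follows. All asymptotic statements are for $\theta\to\infty$ with the network and the finite toll set fixed.
\begin{itemize}
\item We give Bellman's equation for every $\theta$, with a contraction modulus $1-1/H_\theta$, where $H_\theta$ is the worst mean time to reach zero demand. For piecewise linear travel times we find the exact order of $H_\theta$, which is polynomial. For BPR functions with a common exponent $a>1$ we prove $H_\theta=O(\log\theta)$.
\item For piecewise linear travel times we find the order of the optimal cost on every network, and a threshold policy that attains this order. The policy is asymptotically optimal, with an identified constant, when $s_+\ge1/2$ or the routes are parallel.
\item When $s_+>1/2$, we find the limiting distribution of demand under every optimal policy. On parallel routes every optimal policy then agrees with the threshold policy on all but a vanishing fraction of days.
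\item For BPR functions with a common exponent $a\neq1$ we find the leading term of the optimal cost. When $a>1$, every fixed piecewise linear approximation gives the wrong order of growth.
\end{itemize}
Section \ref{sec:problem} sets out the model. Section \ref{sec:method} states and proves the results, Section \ref{sec:examples} evaluates them in examples, and Section \ref{sec:concl} concludes. The appendix verifies our assumptions for traffic networks.

\section{Problem Statement}\label{sec:problem}
We use the MDP of \citet{GHU} and abbreviate $TSTT$ to $T$.

\subsection{State and action spaces}
The state $X_k\in S=\{0,1,\ldots\}$ is the demand on day $k$. After observing it, the agency selects a toll vector $u$ from a finite set $U$. The total system travel time at demand $x$ is $T(x,u)$.

\subsection{Transition probabilities and costs}
Given $(x,u)$, the next state $X'$ is Poisson with mean $m=m(x,u)=\theta/T(x,u)$. Thus $p_{xj}(u)=e^{-m}m^j/j!$. We write $P_uf(x)=\sum_jp_{xj}(u)f(j)$. The cost per day is
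\[
g(x,u)=\sum_{j\in S}p_{xj}(u)\,T(j,u).
\]

\subsection{Objective}
A policy is a map $\mu:S\to U$. Its average cost is
\[
\lambda_\mu=\lim_{K\to\infty}\frac1K\,E\sum_{k=0}^{K-1}g(X_k,\mu(X_k)),
\]
and the optimal cost is $\lambda^*=\inf_\mu\lambda_\mu$. We show below that the limit exists and does not depend on $X_0$. We also put
\[
\tau_0=\min\{k\ge1:X_k=0\},\qquad v_x=\sup_\mu E[\tau_0\mid X_0=x],\qquad H_\theta=\sup_xv_x .
\]

\subsection{Total system travel time}
Within a day, demand is assigned to routes according to Wardrop's principle, and $T$ is the sum over routes of travel time plus toll. We need only the following properties.

\begin{assumption}\label{as:growth}
There are $t_0,\kappa,a>0$ such that $T\ge t_0$ and $T(x,u)/x^a\to\kappa$ as $x\to\infty$, for every $u$. If $a=1$, there are real numbers $s(u)$ with $T(x,u)=\kappa(x+s(u))$ for all large $x$. If $a>1$, then $T(x,u)=\kappa x^a+O(x^{a-1})$.
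\end{assumption}

\begin{assumption}\label{as:mono}
There is $u^+\in U$ such that $T(x,u)\le T(x,u^+)$ for all $x,u$, and $T(\cdot,u^+)$ is nondecreasing.
\end{assumption}

Appendix \ref{app} proves Assumption \ref{as:growth} for every network, including those with overlapping routes and several origin-destination (OD) pairs with fixed demand shares. The link functions may be strictly increasing and piecewise linear ($a=1$), or BPR functions $k_ef^a+b_e$ with a common exponent. Assumption \ref{as:mono} holds for parallel routes when $U$ has a componentwise largest element, as in \citet{GHU}. It is used only for the constant in Proposition \ref{pr:linear}(b).

For example, take $R$ parallel routes whose last linear segments are $c^rf+\alpha^r$. For large $x$ all routes are used and have equal cost, which gives
\begin{equation}\label{eq:parallel}
\kappa=\frac{R}{\sum_r1/c^r},\qquad s(u)=\sum_r\frac{\alpha^r+u^r}{c^r}.
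\end{equation}
The intercepts $\alpha^r$ can be negative, and so can $s(u)$.

Dividing $T$ and $\theta$ by $\kappa$ preserves the transitions and divides all costs by $\kappa$. \emph{We therefore take $\kappa=1$ throughout Section \ref{sec:method}.}

\section{Solution methodology}\label{sec:method}
Assumption \ref{as:growth} is in force. The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, never depend on $\theta$, the state, the action or the policy. We write $A\asymp A'$ if $cA'\le A\le CA'$, and $A\sim A'$ if $A/A'\to1$. Except in Proposition \ref{pr:bellman}(a), $\theta$ is sufficiently large.

\subsection{Bellman's optimality condition}
When $a=1$, put $s_+=\max_us(u)$ and $s_-=\min_us(u)$.

\begin{proposition}\label{pr:bellman}
\textup{(a)} For every $\theta>0$ we have $H_\theta<\infty$, and there is a function $h^*$ with $h^*(0)=0$ and $|h^*|\le C(1+\theta)^aH_\theta$ such that
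\begin{equation}\label{eq:bellman}
h^*(x)+\lambda^*=\min_{u\in U}\big[g(x,u)+P_uh^*(x)\big],\qquad x\in S.
\end{equation}
A policy attaining the minimum is optimal, also among history-dependent rules. Moreover,
\begin{equation}\label{eq:contraction}
\sum_{j\ge1}p_{xj}(u)v_j\le(1-1/H_\theta)\,v_x\qquad\text{for all }x,u.
\end{equation}
\textup{(b)} If $a=1$, then
\[
H_\theta\asymp\begin{cases}\theta^{s_+},&s_+>1/2,\\ \sqrt\theta\log\theta,&s_+=1/2,\\ \sqrt\theta,&s_+<1/2.\end{cases}
\]
\textup{(c)} If $a>1$, then $H_\theta=O(\log\theta)$.
\end{proposition}

Inequality \eqref{eq:contraction} is the contraction condition that \citet[Assumption 4]{GHU} verified for small $\theta$.

The next result evaluates $\lambda^*$ when $a=1$. Choose actions $u^\pm$ with $s(u^\pm)=s_\pm$. If Assumption \ref{as:mono} holds, take the $u^+$ given there. The \emph{threshold policy} is
\[
\hat\mu(x)=u^+\ \text{ for }x\le\sqrt\theta,\qquad \hat\mu(x)=u^-\ \text{ for }x>\sqrt\theta .
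\]
For $y\ge0$ and $L\ge1$ define
\[
q(y)=e^{-2s_+y}(1+e^{-2y})^{-s_+-s_-},\qquad I(y)=\int_0^yq,
\]
\[
\varepsilon_\theta=\begin{cases}\theta^{-s_+}/I(\infty),&s_+>0,\\ 2/\log\theta,&s_+=0,\\ 1,&s_+<0,\end{cases}
\qquad
V(L)=\begin{cases}\frac12\int_1^Lt^{2s_+-1}dt,&s_+\ge0,\\ \frac12,&s_+<0.\end{cases}
\]
Let $Q_\mu(x,\cdot)$ be the Poisson distribution with mean $T(x,\mu(x))$, and write $Q_+$ when $\mu\equiv u^+$. These kernels do not involve $\theta$. Measures on $S$ are always finite on finite sets.

\begin{proposition}\label{pr:linear}
Let $a=1$ and $\theta\to\infty$.

\noindent\textup{(a)} If $s_+>1/2$, then
\[
\lambda^*\sim\lambda_{\hat\mu}\sim K_1\sqrt\theta,\qquad K_1=\frac1{I(\infty)}\int_0^\infty q(y)\cosh y\,dy .
\]
If $s_+=1/2$, then $\lambda^*\sim\lambda_{\hat\mu}\sim\sqrt\theta\log\theta/(4I(\infty))$.

\noindent\textup{(b)} If $s_+<1/2$, then $\lambda^*\asymp\lambda_{\hat\mu}\asymp\theta\varepsilon_\theta$. If Assumption \ref{as:mono} also holds, then $Q_+$ has exactly one invariant measure $\nu^+$ with $\nu^+([0,L])\sim V(L)$ as $L\to\infty$, and
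\[
\lambda^*\sim\lambda_{\hat\mu}\sim K_0\,\theta\varepsilon_\theta,\qquad K_0=\sum_{x\in S}\frac{\nu^+(x)}{T(x,u^+)}\in(0,\infty).
\]
\textup{(c)} Let $s_+>1/2$, and let $\mu_\theta$ be policies with $\lambda_{\mu_\theta}\sim\lambda^*$, for instance optimal ones. If $X$ has the stationary distribution of $\mu_\theta$, then $\log(X/\sqrt\theta)$ converges in distribution to the density $q(|z|)/(2I(\infty))$, and
\[
P\big\{s(\mu_\theta(X))\ne s(\hat\mu(X))\big\}\to0 .
\]
\end{proposition}

On parallel routes with a common list of toll levels, \eqref{eq:parallel} shows that $u^+$ and $u^-$ are unique. They charge the highest and the lowest toll on every route. Part (c) then says that an optimal policy equals $\hat\mu$ on all but a vanishing fraction of days.

\begin{proposition}\label{pr:bpr}
As $\theta\to\infty$, the following hold uniformly over policies $\mu$.

\noindent\textup{(a)} If $a<1$, then $\lambda_\mu\sim\theta^{a/(1+a)}$.

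\noindent\textup{(b)} If $a>1$, the stationary probability of zero demand is $\frac12+O(\theta^{1-a}\log\theta)$, and
\[
\lambda_\mu=\frac12\Big(\frac{\theta}{T(0,\mu(0))}\Big)^a+O(\theta^{a-1}+\theta\log\theta).
\]
In particular, $\lambda^*\sim\frac12\big(\theta/\max_uT(0,u)\big)^a$.
\end{proposition}

We first prove existence. The argument is that of \citet{Ross}, and the weights $v$ are the standard ones for stochastic shortest path problems \citep{BT}.

\begin{proof}[Proof of Proposition \ref{pr:bellman}(a)]
Since $m\le\theta/t_0$, we have $p_{x0}(u)\ge\delta:=e^{-\theta/t_0}$ and $0\le g\le C(1+\theta)^a$. Hence $H_\theta\le1/\delta$. Every policy has a unique stationary distribution $\pi$, and $\lambda_\mu=E_\pi g(X,\mu(X))$ from every initial state.

The map $f\mapsto\min_u[g+P_uf-\delta f(0)]$ is a $(1-\delta)$-contraction on bounded functions. If $f$ is its fixed point, then $h^*=f-f(0)$ solves \eqref{eq:bellman} with $\delta f(0)$ in place of $\lambda^*$. Sum this equation along a trajectory and use the boundedness of $h^*$. It follows that no rule has average cost below $\delta f(0)$, and that a minimizing policy attains this value. Under such a policy $h^*(x)=E_x\sum_{k<\tau_0}(g(X_k,\mu(X_k))-\lambda^*)$, which gives the bound on $h^*$.

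The map $f\mapsto1+\max_u\sum_{j\ge1}p_{\cdot j}(u)f(j)$ is also a contraction. Its fixed point bounds $E_x\tau_0$ under every policy, with equality under a maximizing one, so it equals $v$. The left side of \eqref{eq:contraction} is therefore at most $v_x-1\le(1-1/H_\theta)v_x$.
\end{proof}

\subsection{One-day estimates}\label{sec:oneday}
In Sections \ref{sec:oneday}--\ref{sec:small} we take $a=1$. Put $B=\sup_{x,u}|T(x,u)-x|$. Then $T\asymp x+1$ and $|g-m|\le B$. By stationarity,
\begin{equation}\label{eq:cost}
\lambda_\mu=E_\pi m+O(1)=E_\pi X+O(1).
\end{equation}
A demand $x$ is typically followed by a demand near $\theta/x$. We choose a coordinate in which this map is a reflection. Let
\[
n=\sqrt\theta,\qquad N=\log n,\qquad \zeta(x)=\log\frac{n(x+1)}{x+\theta},\qquad \ell(x)=e^{N-|\zeta(x)|}.
\]
On $[0,\infty)$ the function $\zeta$ increases from $-N$ to $N$. It satisfies $\zeta(n)=0$ and $\zeta(\theta/x)=-\zeta(x)$. We have $\ell=\theta(x+1)/(x+\theta)$ for $x\le n$ and $\ell=(x+\theta)/(x+1)$ for $x>n$. Consequently
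\begin{equation}\label{eq:ell}
\begin{gathered}
1\le\ell\le\min\Big\{n,\ x+1,\ 1+\frac\theta{x+1}\Big\},\qquad \ell\le C(m+1),\\
x+1\le2\ell\ \text{ if }x\le n,\qquad m\le C\ell\ \text{ if }x>n .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:moments}
Fix $(x,u)$, and put $z=\zeta(x)$, $\ell=\ell(x)$ and $D=-\zeta(X')-z$. For every fixed $\beta\ge0$,
\begin{gather*}
ED=\frac{s(u)e^{-z}+e^z/2}{n}+O(\ell^{-3/2}),\qquad ED^2=\frac{e^z}{n}+O(\ell^{-3/2}),\\
E|D|^ke^{\beta|D|}\le C_\beta\,\ell^{-k/2}\quad(k=0,1,2,3).
\end{gather*}
In particular,
\begin{equation}\label{eq:negative}
E\,\ell(X')^{-\beta}\le C_\beta\,\ell^{-\beta}.
\end{equation}
Also, for each fixed $L$ and under every policy,
\begin{equation}\label{eq:twostep}
P(\tau_0\le2\mid X_0=x)\ge c_L\qquad\text{if }\ell(x)\le L.
\end{equation}
\end{lemma}

\begin{proof}
For $b\in\{1,\theta\}$ let $\eta_b=(X'-m)/(m+b)$ and $\xi_b=\log(1+\eta_b)$. Since $\zeta(m)=-\zeta(T)$,
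\[
D=d-\xi_1+\xi_\theta,\qquad d=\zeta(T(x,u))-\zeta(x).
\]
Both $\zeta'(x)$ and $e^{-z}/n$ equal $1/(x+1)+O(1/\theta)$, and $|\zeta''(x)|\le(x+1)^{-2}$. Hence $d=s(u)e^{-z}/n+O(\ell^{-2})$ and $d=O(1/\ell)$. This also holds at the finitely many $x$ with $T\ne x+s(u)$, because $d$ and $\ell$ are bounded there.

For each positive integer $k$, the Poisson distribution satisfies $E|X'-m|^k\le C_k(m+1)^{k/2}$ and $E(X'+1)^{-k}\le C_k(m+1)^{-k}$. The second bound follows from $E[1/((X'+1)\cdots(X'+k))]\le m^{-k}$. Thus
\[
E|\eta_b|^k\le C_k(m+b)^{-k/2},\qquad Ee^{k|\xi_1|}\le C_k,\qquad |\xi_\theta|\le|\xi_1| .
\]
Taylor's formula gives $|\xi_b|\le|\eta_b|e^{|\xi_b|}$, $|\xi_b-\eta_b|\le\eta_b^2e^{2|\xi_b|}$ and $|\xi_b-\eta_b+\eta_b^2/2|\le|\eta_b|^3e^{3|\xi_b|}$. By the Cauchy--Schwarz inequality,
\[
E\xi_b=-\frac{m}{2(m+b)^2}+O((m+b)^{-3/2}),\qquad E\xi_b^2=\frac m{(m+b)^2}+O((m+b)^{-3/2}),
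\]
and $E|\xi_b|^ke^{\beta|\xi_1|}\le C_\beta(m+b)^{-k/2}$ for $k\le3$. Furthermore,
\[
\frac m{(m+1)^2}=\frac T{T+\theta}+O(\ell^{-2})=\frac{e^z}n+O(\ell^{-2}).
\]
The three moment estimates now follow from \eqref{eq:ell}. Indeed $E\xi_\theta$ and $E\xi_\theta^2$ are $O(\ell^{-2})$, and the cross terms in $ED^2$ are $O(\ell^{-3/2})$. Inequality \eqref{eq:negative} follows from $\ell(X')\ge\ell e^{-|D|}$.

Finally let $\ell(x)\le L$. If $x>n$, then $m\le CL$, so $P(X_1=0)\ge c_L$. If $x\le n$, then $m\ge c_L\theta$, and $X_1\ge m/2$ with probability at least $1/2$. On that event the next mean is at most $C_L$. This proves \eqref{eq:twostep}.
\end{proof}

Call $w:[0,\infty)\to(0,\infty)$ a \emph{weight} if $\log w$ is Lipschitz. Constants in estimates involving $w$ may depend on this Lipschitz constant, which is independent of $\theta$ in every application. Let $\sigma(z)=s_+$ for $z\le0$ and $\sigma(z)=s_-$ for $z>0$. With $z=\zeta(x)$, define
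\[
\Delta(x,u)=\frac{2e^{-z}}{\cosh z}\,|s(u)-\sigma(z)| .
\]
Thus $\Delta\ge0$, and $\Delta=0$ under $\hat\mu$.

\begin{lemma}\label{lem:test}
Let $\Phi$ be a function on $[0,\infty)$ with a locally Lipschitz derivative. Suppose that $\Phi(0)=0$ and $|\Phi|+|\Phi'|+|\Phi''|\le w$ almost everywhere, for a weight $w$. Then there is a bounded function $f$ on $S$ such that, with $y=|\zeta(x)|$,
\begin{align}
f(x)&=2n\int_0^y\frac{\Phi(t)}{q(t)\cosh t}\,dt+O\Big(\frac{w(y)}{q(y)}\Big),\label{eq:fsize}\\
P_uf(x)-f(x)&=\frac{\Phi'(y)+\Delta(x,u)\Phi(y)+O\big(w(y)e^{-(N-y)/2}\big)}{q(y)} .\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
Let $F$ be the even function with $F(0)=0$ and $F'=\Phi/(q\cosh)$ on $[0,\infty)$. Since $\Phi(0)=0$, $F$ is twice continuously differentiable and $F''$ is locally Lipschitz. Its first three derivatives are $O(W)$, where $W(z)=w(|z|)/(q(|z|)\cosh z)$. Put
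\[
A(z)=\big(\sigma(z)e^{-z}+e^z/2\big)F'(z)+e^zF''(z)/2 .
\]
Because $F'(0)=0$, the function $A$ is locally Lipschitz, and $|A(z)|+|A'(z)|\le Cw(|z|)/q(|z|)$. Direct differentiation gives $q'/q=(s_-e^{-y}-s_+e^y)/\cosh y$. Therefore
\[
A(y)+A(-y)=\Big(\frac{q'}q\cosh y+\sinh y\Big)F'(y)+\cosh y\,F''(y)=\frac{\Phi'(y)}{q(y)} .
\]
Set $f(x)=2nF(z)+A(z)$ with $z=\zeta(x)$. This satisfies \eqref{eq:fsize}.

We have $F(\zeta(X'))=F(z+D)$, and $W(z+t)\le e^{\beta|t|}W(z)$ for a fixed $\beta$. Taylor's formula and Lemma \ref{lem:moments} give
\begin{align*}
2n\,E[F(z+D)-F(z)]&=2A(z)+2(s(u)-\sigma(z))e^{-z}F'(z)+O(nW(z)\ell^{-3/2}),\\
E A(-z-D)&=A(-z)+O\big(\ell^{-1/2}w(y)/q(y)\big).
\end{align*}
The middle term in the first line equals $\Delta\Phi(y)/q(y)$ for either sign of $z$. Also $nW/\ell=e^yW\le2w/q$. Adding the two lines and subtracting $A(z)$ proves \eqref{eq:drift}.
\end{proof}

\subsection{Stationary distributions}
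For a policy $\mu$, let $X$ have the stationary distribution $\pi$ and put $Z=\zeta(X)$. Define a measure $\rho$ on $[0,N]$ and a number $M$ by
\[
\rho(dy)=\frac{P(|Z|\in dy)}{q(y)},\qquad M=\sup_{y\ge0}\rho([y,y+1]).
\]
Averaging \eqref{eq:drift} over $\pi$ gives our basic inequality:
\begin{equation}\label{eq:basic}
\Big|\int\Phi'\,d\rho+E\Big[\Delta(X,\mu(X))\frac{\Phi(|Z|)}{q(|Z|)}\Big]\Big|\le C\int w(y)e^{-(N-y)/2}\rho(dy).
\end{equation}
The expectation on the left vanishes under $\hat\mu$. If $\Phi\ge0$, it is nonnegative under every policy. Summing over unit intervals and using $q(y)\asymp e^{-2s_+y}$, we also have
\begin{gather}
\int e^{-(y-y_0)^+}e^{-(N-y)/2}\rho(dy)\le CMe^{-(N-y_0)/2},\label{eq:sum}\\
\pi(e^k\le\ell<e^{k+1})\le CMq(N)e^{2s_+k},\qquad k=0,1,\ldots\label{eq:shell}
\end{gather}

The next lemma describes the stationary distribution near zero demand.

\begin{lemma}\label{lem:limit}
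Let $\theta_j\to\infty$, and let $\mu_j$ be policies with stationary distributions $\pi_j$. Suppose that $\pi_j(\ell\le L)\le C\epsilon_jL^b$ for all $j$ and $L\ge1$, where $\epsilon_j>0$ and $b\ge0$. Then, along a subsequence, $\mu_j(x)\to\mu(x)$ and $\pi_j(x)/\epsilon_j\to\nu(x)$ for every $x$, and $\nu Q_\mu=\nu$. Moreover, for every continuous $\varphi$ with compact support in $[1,\infty)$,
\begin{equation}\label{eq:omega}
\epsilon_j^{-1}E_{\pi_j}\varphi(\ell(X))\to\int\varphi\,d\omega:=\sum_x\nu(x)\big[\varphi(1+x)+\varphi(1+T(x,\mu(x)))\big].
\end{equation}
\end{lemma}

\begin{proof}
The subsequence exists by diagonalization, since $U$ is finite and $\ell(x)\le x+1$. Run the chain in stationarity and fix $L$. Apply \eqref{eq:negative} once or twice with $\beta=b+1$, and sum over dyadic ranges of $\ell(X_0)$. This gives, for every $L'\ge1$,
\begin{equation}\label{eq:far}
P\big(\ell(X_0)>L',\ \ell(X_k)\le L\big)\le C_L\,\epsilon_j/L',\qquad k=1,2.
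\end{equation}
For fixed $L'$, the states with $\ell\le L'$ have total mass $O(\epsilon_j)$. By \eqref{eq:ell} they are of two kinds.

If $X_0=x\le n$, then $x<2L'$ and $X_1/\theta_j\to1/T(x,\mu(x))$ in probability. Hence $P(X_1>n)\to1$, $\ell(X_1)\to1+T(x,\mu(x))$ in probability, and the law of $X_2$ tends to $Q_\mu(x,\cdot)$.

If $X_0>n$, then $X_1$ has mean at most $CL'$. Hence $P(X_1>n)\to0$ and $P(X_2=x')\to0$ for each fixed $x'$, uniformly over these initial states.

Compute $\pi_j(x')=P(X_2=x')$ by conditioning on $X_0$, and divide by $\epsilon_j$. Let $j\to\infty$ and then $L'\to\infty$, using \eqref{eq:far}. This yields $\nu=\nu Q_\mu$. The same computation for $E[\varphi(\ell(X_1));X_1>n]$ yields the second term in \eqref{eq:omega}. The first term is the limit of the finite sum $\epsilon_j^{-1}E[\varphi(\ell(X));X\le n]$.
\end{proof}

We now show that under $\hat\mu$ the measure $\rho$ is close to a multiple of Lebesgue measure. Fix a Lipschitz probability density $\varphi_0$ supported in $[0,1]$, and put $r_0=\int\varphi_0\,d\rho$.

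\begin{lemma}\label{lem:density}
\textup{(a)} Under $\hat\mu$ we have $M\le Cr_0$. If $G$ is locally Lipschitz and $|G|+|G'|\le w$ for a weight $w$, then
\begin{equation}\label{eq:flat}
\int G\,d\rho=r_0\int_0^NG\,dy+O\Big(r_0\int_0^Nw(y)e^{-(N-y)/2}dy\Big).
\end{equation}
\textup{(b)} Under every policy, $Mq(N)\le C\pi(0)$.
\end{lemma}

\begin{proof}
(a) Let $y_0\in[0,N]$. First suppose that $G$ is supported in $[y_0-1,y_0+2]\cap[0,\infty)$ and $|G|+|G'|\le2$. The function $\Phi(y)=\int_0^y(G-\varphi_0\int_0^\infty G)$ vanishes for $y\ge y_0+2$. It admits the weight $C_\beta e^{-\beta(y-y_0)^+}$ for every $\beta\ge0$. By \eqref{eq:basic},
\begin{equation}\label{eq:local}
\Big|\int G\,d\rho-r_0\int_0^\infty G\Big|\le C_\beta\int e^{-\beta(y-y_0)^+}e^{-(N-y)/2}\rho(dy).
\end{equation}
We claim that for $\gamma=0,\frac12,1,\frac32,\ldots$,
\begin{equation}\label{eq:boot}
\rho([y_0,y_0+1])\le C_\gamma\big(r_0+Me^{-\gamma(N-y_0)}\big),\qquad 0\le y_0\le N .
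\end{equation}
The case $\gamma=0$ is immediate. Assume the claim for $\gamma$. In \eqref{eq:local} take $\beta=\gamma+1$, and let $G$ be the trapezoid equal to $1$ on $[y_0,y_0+1]$. Summation over unit intervals bounds the right side by $C_\gamma e^{-(N-y_0)/2}(r_0+Me^{-\gamma(N-y_0)})$. This proves the claim for $\gamma+\frac12$.

Suppose that $r_0/M\to0$ along a sequence $\theta_j\to\infty$. By \eqref{eq:shell}, Lemma \ref{lem:limit} applies with $\epsilon_j=Mq(N)$, and gives a measure $\nu=\nu Q_+$. By \eqref{eq:boot}, $\nu(x)\le C_\gamma(1+x)^{2s_+-\gamma}$ for every $\gamma$. Thus all moments of $\nu$ are finite. Also by \eqref{eq:boot}, a unit interval of $\rho$-mass at least $M/2$ lies within a bounded distance of $N$. Hence $\pi_j(\ell\le C)\ge c\epsilon_j$, and \eqref{eq:omega} shows that $\nu\ne0$.

The $k$th factorial moment of a Poisson variable is the $k$th power of its mean. Invariance therefore gives
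\[
\sum_x\nu(x)\,x(x-1)\cdots(x-k+1)=\sum_x\nu(x)\,T(x,u^+)^k<\infty .
\]
Take $k>2B+1$. The product on the left is zero for $x<k$. For $x\ge k$ it is at most $(x-(k-1)/2)^k<(x-B)^k$. In both cases it is strictly less than $T(x,u^+)^k$, which is a contradiction. Hence $M\le Cr_0$.

By \eqref{eq:sum}, the right side of \eqref{eq:local} with $\beta=1$ is now at most $Cr_0e^{-(N-y_0)/2}$. For a general $G$, multiply by the hat functions centered at $0,1,\ldots,\lceil N\rceil$, apply this estimate to each product after rescaling, and add. The extra integral over $[N,N+2]$ is $O(w(N))$ and is absorbed in the error term. This proves \eqref{eq:flat}.

(b) Let $t\ge1$ be a constant and $y_1=N-t$. For $y_0\le y_1-2$ take the same trapezoid $G$, and put $\Phi(y)=\int_0^y(G-\varphi_0(\cdot-y_1)\int_0^\infty G)$. This function is nonnegative and admits the weight $Ce^{-(y-y_1)^+}$. By \eqref{eq:basic} and \eqref{eq:sum},
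\[
\rho([y_0,y_0+1])\le C\rho([N-t-2,N])+CMe^{-t/2},
\]
with $C$ independent of $t$. For $y_0>y_1-2$ this is trivial. Choose $t$ with $Ce^{-t/2}\le1/2$ and take the supremum over $y_0$. We obtain $Mq(N)\le C\pi(\ell\le e^{t+2})$. Stationarity and \eqref{eq:twostep} give $c_L\pi(\ell\le L)\le2\pi(0)$, which completes the proof.
\end{proof}

If $s_+\ge0$, then $q(N)/I(N)\sim\varepsilon_\theta$, and \eqref{eq:flat} with $G=q$ gives $r_0\sim1/I(N)$ under $\hat\mu$. If $s_+<0$, then $q(N)/I(N)\asymp1=\varepsilon_\theta$, and part (b) gives $Mq(N)\le C$. In all cases,
\begin{equation}\label{eq:Mhat}
Mq(N)\le C\varepsilon_\theta\qquad\text{under }\hat\mu .
\end{equation}

\subsection{Recurrence times}
\begin{proof}[Proof of Proposition \ref{pr:bellman}(b)]
Put
\[
\hat H=n\int_0^N\frac{I(y)}{q(y)\cosh y}\,dy .
\]
For $y\ge1$, the ratio $I/q$ has order $e^{2s_+y}$, $y$ or $1$ according as $s_+$ is positive, zero or negative. Hence $\hat H$ has the order claimed for $H_\theta$. Also $\sup_{[0,N]}(I+q)/q$ is $O(\hat H)$, and it is $o(\hat H)$ if $s_+\le1/2$.

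Apply Lemma \ref{lem:test} to
\[
\Phi_\pm(y)=I(y)\big(2\pm e^{-(N-y)/4}\big),\qquad w=C(I+q)\big(1+e^{-(N-y)/4}\big),
\]
and call the resulting functions $f_\pm$. On $[0,N]$, with $\ell=e^{N-y}$, we have
\[
\Phi_+'\ge2q+\tfrac14I\ell^{-1/4},\qquad \Phi_-'\le2q-\tfrac14I\ell^{-1/4}.
\]
The error in the numerator of \eqref{eq:drift} is at most $C(I+q)\ell^{-1/2}$. So there is a constant $L_0>1$ such that, whenever $\ell(x)\ge L_0$,
\[
P_uf_+(x)-f_+(x)\ge1\ \text{ for all }u,\qquad P_{\hat\mu(x)}f_-(x)-f_-(x)\le3 .
\]
Let $\tau'=\min\{k\ge0:\ell(X_k)<L_0\}$. By \eqref{eq:fsize}, $|f_+|\le C\hat H$. Optional stopping gives $E_x\tau'\le C\hat H$ for every state and policy. By \eqref{eq:twostep}, $H_\theta\le C\hat H+2+(1-c)H_\theta$. Since $H_\theta$ is finite, the upper bound follows.

For the lower bound use $\hat\mu$. If $s_+\le1/2$, start at $x=\lfloor n\rfloor$. Then $|\zeta(x)|=O(1/n)$, so $f_-(x)=O(1)$. Since $\Phi_-\ge I$ on $[0,N]$,
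\[
f_-(X_{\tau'})\ge2n\int_0^{N-\log L_0}\frac{I}{q\cosh}-o(\hat H)\ge c\hat H .
\]
As $\ell(0)=1$, optional stopping gives $E_x\tau_0\ge E_x\tau'\ge c\hat H$. If $s_+>1/2$, then $\pi(0)\le Mq(N)\le C\theta^{-s_+}$ by \eqref{eq:Mhat}. Hence $E_0\tau_0=1/\pi(0)\ge c\theta^{s_+}$.
\end{proof}

\subsection{Optimal cost and tolls when $s_+\ge1/2$}
In this section and the next we use the cutoff
\[
Y=N-\sqrt N,\qquad \chi(y)=\min\{1,(Y+1-y)^+\}.
\]

\begin{proof}[Proof of Proposition \ref{pr:linear}(a)]
Let $\Lambda=\int_0^\infty\chi q\cosh\big/\int_0^\infty\chi q$. If $s_+>1/2$, then $\Lambda\to K_1$. If $s_+=1/2$, then $q(y)\cosh y\to1/2$, so $\Lambda\sim N/(2I(\infty))$. It suffices to show that $\lambda_{\hat\mu}\sim n\Lambda$, and that $\lambda_\mu\ge(1-o(1))n\Lambda$ uniformly in $\mu$.

\emph{The threshold policy.} By \eqref{eq:ell}, $m=ne^{-z}+O(\theta\ell^{-2})$. By Lemma \ref{lem:moments} and $ne^z\le\theta/\ell$,
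\[
E\,ne^{-\zeta(X')}=ne^zEe^D=ne^z+O(\theta\ell^{-3/2}).
\]
Stationarity and \eqref{eq:cost} give
\[
\lambda_{\hat\mu}=E\big[n\cosh Z+O(\theta\ell^{-3/2})\big]=n\int q(y)\cosh y\,\big(1+O(e^{-(N-y)/2})\big)\rho(dy).
\]
For $s_+\ge1/2$ we have $\int_0^Nq\cosh y\,e^{-(N-y)/2}dy=o(\int_0^Nq\cosh y\,dy)$. Lemma \ref{lem:density}(a) and $r_0\sim1/I(N)$ now give $\lambda_{\hat\mu}\sim n\Lambda$.

\emph{An arbitrary policy.} Put $\hat c(y)=\cosh(\min\{y,Y+1\})$ and
\begin{equation}\label{eq:Phi}
\Phi(y)=\int_0^y\chi(t)q(t)(\Lambda-\cosh t)\,dt .
\end{equation}
The integrand changes sign once, from positive to negative, and $\Phi=0$ beyond $Y+1$. Thus $\Phi\ge0$. Since $q\cosh\asymp e^{(1-2s_+)y}$, for $y\le Y+1$ we have $\Phi(y)\le\int_y^{Y+1}q\cosh\le CNq(y)\cosh y$. Also $1\le\Lambda\le CN\le\cosh Y$. It follows that $\Phi'/q\ge\Lambda-\hat c$ everywhere, and that $\Phi$ admits the weight $w=CNq\hat c\,e^{-(y-Y)^+}$. The right side of \eqref{eq:basic} is at most $CNe^{-\sqrt N/2}E\hat c(|Z|)$. Therefore
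\begin{equation}\label{eq:lower1}
\Lambda+E[\Delta\Phi/q]\le(1+o(1))\,E\hat c(|Z|).
\end{equation}

Next we check that $x+m\ge(2-o(1))\,n\hat c(|z|)$ uniformly in $(x,u)$. Put $L_\theta=e^{\sqrt N-1}$, so that $\theta/L_\theta=ne^{Y+1}\sim2n\cosh(Y+1)$. There are three cases.
\begin{itemize}
\item If $|z|\le Y+1$, then $\ell\ge L_\theta\to\infty$. By \eqref{eq:ell}, $x=ne^z(1+O(1/\ell))$ and $m=ne^{-z}(1+O(1/\ell))$.
\item If $z>Y+1$, then $x+1\ge ne^z\ge ne^{Y+1}$.
\item If $z<-Y-1$, then $x+1\le(1+1/n)L_\theta$, so $m\ge(1-o(1))\theta/L_\theta$.
\end{itemize}
By \eqref{eq:cost}, $2\lambda_\mu=E[X+m]+O(1)$. Together with \eqref{eq:lower1}, this gives
\begin{equation}\label{eq:lower2}
\lambda_\mu/n\ge(1-o(1))\,E\hat c(|Z|)\ge(1-o(1))\big(\Lambda+E[\Delta\Phi/q]\big)
\end{equation}
uniformly in $\mu$. The last expectation is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:linear}(c)]
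By \eqref{eq:lower2}, $E\hat c(|Z|)$ is bounded, so the laws of $Z$ are tight. Also $E[\Delta\Phi/q]\to0$, with $\Phi$ as in \eqref{eq:Phi}. Uniformly on bounded intervals,
\[
\frac{\Phi(y)}y\to\frac1y\int_0^yq(t)(K_1-\cosh t)\,dt .
\]
The limit is positive for $y>0$, because the integrand changes sign once and has total integral zero. It is also positive at $y=0$, because $K_1>1$.

Let $\psi$ be smooth with compact support in $[0,\infty)$ and integral zero, and put $\Psi(y)=\int_0^y\psi$. Then $|\Psi|\le C_\psi\Phi$ for large $\theta$, so $E[\Delta\Psi/q]\to0$. Apply \eqref{eq:basic} to $\Psi$ with the weight $C_\psi q(y)e^{-y/2}$. The right side is $O(e^{-N/2})$, so $\int\psi\,d\rho\to0$. Every vague limit of $\rho$ is therefore a multiple of Lebesgue measure. By tightness, $|Z|$ converges in distribution to the density $q/I(\infty)$.

Tightness also gives $\ell(X)\to\infty$ in probability. Hence $D\to0$ and $Z-\log(X/n)\to0$ in probability. Since $-Z-D$ has the same law as $Z$, every limit law of $Z$ is symmetric. This proves the first claim.

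For fixed $\delta>0$, on the event $\delta\le|Z|\le1/\delta$ we have $\Delta\Phi/q\ge c_\delta$ whenever $s(\mu_\theta(X))\ne\sigma(Z)$. The probability that both occur thus tends to zero. Letting $\delta\to0$ proves the second claim.
\end{proof}

\subsection{Optimal cost when $s_+<1/2$}\label{sec:small}
In this range the cost comes mainly from days of bounded demand, each of which is followed by a demand of order $\theta$. We first compare the possible limits in Lemma \ref{lem:limit}.

\begin{lemma}\label{lem:compare}
Let Assumption \ref{as:mono} hold. Suppose that $\nu^+Q_+=\nu^+$ and $\nu^+([0,L])\sim V(L)$. Suppose also that $\nu Q_\mu=\nu$ and $\liminf_{L\to\infty}\nu([0,L])/V(L)\ge1$. Then $\nu([0,x])\ge\nu^+([0,x])$ for all $x$, and
\[
\sum_x\frac{\nu(x)}{T(x,\mu(x))}\ge\sum_x\frac{\nu^+(x)}{T(x,u^+)} .
\]
\end{lemma}

\begin{proof}
Write $R(x)=\nu([0,x])$ and $R^+(x)=\nu^+([0,x])$. The latter is positive because $Q_+$ has positive entries. Put
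\[
k(x,i)=Q_+(i,[0,x])-Q_+(i+1,[0,x]).
\]
By Assumption \ref{as:mono}, $k(x,i)\ge0$ and $Q_\mu(i,[0,x])\ge Q_+(i,[0,x])$. Moreover $k(x,i)>0$ for large $i$, and $Q_+(i,[0,x])\to0$ as $i\to\infty$. Invariance and an interchange of nonnegative sums give
\[
R(x)\ge\sum_ik(x,i)R(i),\qquad R^+(x)=\sum_ik(x,i)R^+(i).
\]
Suppose that $\gamma=\inf_xR(x)/R^+(x)<1$. By the growth conditions the infimum is attained at some $x^*$, and $R(i)>\gamma R^+(i)$ for large $i$. Then
\[
0=R(x^*)-\gamma R^+(x^*)\ge\sum_ik(x^*,i)\big(R(i)-\gamma R^+(i)\big)>0,
\]
a contradiction. So $R\ge R^+$. The last assertion follows by summation by parts, since $1/T(x,\mu(x))\ge1/T(x,u^+)$ and the latter decreases to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:linear}(b)]
\emph{Order of the cost.} We have $1/T\le C/\ell$. By \eqref{eq:cost}, \eqref{eq:shell} and \eqref{eq:Mhat},
\[
\lambda_{\hat\mu}\le C\theta\varepsilon_\theta\sum_{k\ge0}e^{(2s_+-1)k}+C\le C\theta\varepsilon_\theta .
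\]
For any policy, $1=\int q\,d\rho\le CMI(N)$. Lemma \ref{lem:density}(b) then gives
\[
\lambda_\mu\ge\pi(0)g(0,\mu(0))\ge c\theta Mq(N)\ge c\theta q(N)/I(N)\ge c\theta\varepsilon_\theta .
\]
Thus $\lambda^*\asymp\lambda_{\hat\mu}\asymp\theta\varepsilon_\theta$. The same chain of inequalities shows that $Mq(N)\le C\varepsilon_\theta$ also holds under an optimal policy.

\emph{Passage to the limit.} Take any sequence $\theta_j\to\infty$, with policies $\mu_j$ that are either all optimal or all threshold policies. By \eqref{eq:shell}, Lemma \ref{lem:limit} applies with $\epsilon_j=\varepsilon_{\theta_j}$. Pass to the subsequence, with limits $\mu,\nu,\omega$. In $E[1/T]/\epsilon_j$, the states with $\ell>L$ contribute $O(L^{2s_+-1})$. For fixed $L$, those with $\ell\le L$ and $x>n$ contribute $O(1/n)$. Hence
\begin{equation}\label{eq:costlimit}
\frac{\lambda_{\mu_j}}{\theta_j\epsilon_j}\to\sum_x\frac{\nu(x)}{T(x,\mu(x))} .
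\end{equation}

\emph{Growth of $\nu$.} We claim that
\begin{equation}\label{eq:growth}
\liminf_{L\to\infty}\frac{\nu([0,L])}{V(L)}\ge1,\quad\text{and that the ratio tends to $1$ for threshold policies.}
\end{equation}
If $s_+<0$, then \eqref{eq:shell} makes the laws of $\ell(X)$ tight. So $\omega$ has mass $1$ and $\nu(S)=1/2$, as required.

Let $s_+\ge0$, so that $M\le C/I(N)$. Fix $t\ge1$ and a Lipschitz function $\varphi\ge0$ supported in $[-1,2]$. Define $\Phi$ by $\Phi(0)=0$ and
\[
\Phi'(y)=\frac{\int\varphi}{\int_0^\infty\chi q}\,\chi(y)q(y)-\varphi(N-y-t).
\]
For large $\theta$ the first term is supported to the left of the second, and the two have equal integrals. So $\Phi\ge0$, and $\Phi$ admits the weight $C_\varphi e^{-(y-N+t)^+}$. We have $\int\chi q\,dy\sim I(N)$. Also $\int\chi q\,d\rho\to1$, since $P(|Z|>Y)\le CM\int_Y^Nq\to0$. Finally $q(N-\log\ell)/q(N)\to\ell^{2s_+}$, uniformly for bounded $\ell$. Multiply \eqref{eq:basic} by $I(N)$, and use \eqref{eq:sum} and \eqref{eq:omega}. In the limit we obtain
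\[
\int\varphi(\log l-t)\,l^{-2s_+}\,\omega(dl)\ge\int\varphi-C_\varphi e^{-t/2}.
\]
For threshold policies $\Delta=0$, so the left side is also at most $\int\varphi+C_\varphi e^{-t/2}$.

Approximate the function $y\mapsto e^{2s_+y}\mathbf 1_{(0,1]}(y)$ from below and above by such $\varphi$. This gives
\[
\liminf_{t\to\infty}\frac{\omega((e^t,e^{t+1}])}{2V(e^{t+1})-2V(e^t)}\ge1,
\]
with limit $1$ for threshold policies. Sum over $t=\log L-1,\log L-2,\ldots$. Since $V(L)\to\infty$, the same conclusions hold for $\omega([1,L])/(2V(L))$. By \eqref{eq:omega},
\[
2\nu([0,L-B-1])\le\omega([1,L])\le2\nu([0,L+B]).
\]
As $V(L+B+1)\sim V(L)$, this proves \eqref{eq:growth}.

\emph{Conclusion.} Let Assumption \ref{as:mono} hold. A limit of threshold policies has $\mu\equiv u^+$, so \eqref{eq:growth} proves that $\nu^+$ exists. Applying Lemma \ref{lem:compare} in both directions proves that it is unique. By \eqref{eq:costlimit}, $\lambda_{\hat\mu}/(\theta\varepsilon_\theta)\to K_0$, and the order bounds show that $0<K_0<\infty$. For optimal policies, \eqref{eq:costlimit}, \eqref{eq:growth} and Lemma \ref{lem:compare} show that every limit point of $\lambda^*/(\theta\varepsilon_\theta)$ is at least $K_0$. Since $\lambda^*\le\lambda_{\hat\mu}$, the proof is complete.
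\end{proof}

\subsection{Exact BPR travel times}
We now take $a\ne1$ and redefine $n=\theta^{1/(1+a)}$.

\begin{proof}[Proof of Proposition \ref{pr:bellman}(c)]
By Assumption \ref{as:growth}, there is a constant $B$ with $|T(x,u)^{1/a}-x|\le B$ for all $x,u$. Choose $1<b<a'<a$ with $\gamma:=(2b-a')^+<1$. Let $n^{-1/2}\le d\le\log n$. On this interval $e^d/(nd)\to0$ uniformly, as one sees by convexity and evaluation at the endpoints. Hence, for large $\theta$ and every action,
\begin{align*}
x\le ne^{-d}&\ \Longrightarrow\ m\ge ne^{ad}(1+Be^d/n)^{-a}\ge ne^{bd},\\
x\ge ne^{d}&\ \Longrightarrow\ m\le ne^{-ad}(1-B/n)^{-a}\le ne^{-a'd}.
\end{align*}
By Chebyshev's inequality, in the first case $P(X'<ne^d)\le C/(n\min\{d,1\}^2)$. In the second case $P(X'>ne^{-bd})\le Ce^{(2b-a')d}/(n\min\{d,1\}^2)$. Thus, under every policy,
\[
P(X_2>ne^{-bd}\mid X_0=x)\le\frac{Ce^{\gamma d}}{n\min\{d,1\}^2}\qquad\text{if }x\le ne^{-d}.
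\]
Apply this successively with $d_j=A_0b^j/\sqrt n$, where $A_0\ge1$, as long as $d_j\le\log n$. There are $O(\log n)$ such indices. Their failure probabilities sum to at most $C/A_0^2+Cn^{\gamma-1}\log n$. This is below $1/2$ for a large constant $A_0$ and large $n$. Once $d_j>\log n$, the inequality $x\le ne^{-d_j}$ forces $x=0$. So from any $x\le ne^{-d_0}$ the chain reaches $0$ within $C\log\theta$ days with probability at least $1/2$.

It remains to enter the set $\{x\le ne^{-d_0}\}$. If $m\le n$, the next state lies in it with probability at least $P(\Poi(n)\le n-A_0\sqrt n)\ge c$, by the central limit theorem. If $m>n$, the next state is at least $n+B$ with probability at least $1/3$, and then the following mean is at most $n$. Hence $P(\tau_0\le C\log\theta)\ge c$ from every state and under every policy. This gives $H_\theta=O(\log\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:bpr}]
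(a) Let $\bar T=E_\pi T(X,\mu(X))$ and $\bar X=E_\pi X=\theta E_\pi[1/T]$. For every $\delta>0$,
\[
|T-x^a|\le\delta x^a+C_\delta,\qquad 1/T\le(1+\delta)(x+1)^{-a}+C_\delta(x+1)^{-1}.
\]
Since $E[1/(X'+1)]\le1/m$, stationarity gives $E_\pi[1/(X+1)]\le\bar T/\theta$. By Jensen's inequality,
\[
\bar T\le(1+\delta)\bar X^a+C_\delta,\qquad \theta/\bar T\le\bar X\le\theta\big[(1+\delta)(\bar T/\theta)^a+C_\delta\bar T/\theta\big].
\]
As $\bar X\le\theta/t_0$, we have $\bar T=O(\theta^a)=o(\theta)$, and so $\bar X\to\infty$. Hence $\bar T\le(1+o(1))\bar X^a$ and $\bar X\le(1+o(1))\theta^{1-a}\bar T^a$. These imply $\bar T\le(1+o(1))n^a$ and $\bar X\le(1+o(1))n$. With $\bar T\ge\theta/\bar X$ we get $\bar T\sim n^a$. Finally, $\lambda_\mu=E_\pi T(X_1,\mu(X_0))$, so the bound on $|T-x^a|$ gives $\lambda_\mu\sim E_\pi X^a\sim\bar T$.

(b) Start at $0$ and put $m_0=\theta/T(0,\mu(0))$. Except with probability at most $e^{-c\theta}$, we have $X_1\ge m_0/2$. The next mean is then $O(\theta^{1-a})$, and $g(X_1,\cdot)=O(1)$. So the event $\{X_1\ge m_0/2,\ X_2=0\}$ has probability $1-O(\theta^{1-a})$. On its complement we use $H_\theta=O(\log\theta)$ and $g\le C\theta^a$. This gives
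\[
E_0\tau_0=2+O(\theta^{1-a}\log\theta),\qquad E_0\sum_{k<\tau_0}g(X_k,\mu(X_k))=g(0,\mu(0))+O(\theta\log\theta).
\]
For $t\ge0$ we have $|t^a-1-a(t-1)|\le C(|t-1|^2+|t-1|^{\max\{a,2\}})$. Taking $t=X_1/m_0$ and using Assumption \ref{as:growth} shows that $g(0,\mu(0))=m_0^a+O(\theta^{a-1})$. The result follows because $\pi(0)=1/E_0\tau_0$ and $\lambda_\mu$ is the expected cost of a cycle divided by its expected length.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Dynamic and constant tolls}
Take one link with travel time $x+\frac12$ and tolls $\frac12$ and $\frac32$. Then $s_-=1$ and $s_+=2$. Elementary integration gives $I(\infty)=1/16$ and $\int_0^\infty q\cosh=(\pi-2)/16$, where $\pi$ now denotes the number $3.14\ldots$. Hence
\[
\lambda^*\sim(\pi-2)\sqrt\theta\approx1.142\sqrt\theta .
\]
Proposition \ref{pr:linear} with a single action evaluates constant tolls. The high toll costs asymptotically $\frac{3\pi}8\sqrt\theta\approx1.178\sqrt\theta$, and the low toll costs $\frac\pi2\sqrt\theta\approx1.571\sqrt\theta$. So neither constant toll is asymptotically optimal.

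\subsection{Variation of the optimal cost with the largest toll}
Take one link with travel time $x+\frac18$. If the largest toll is $\frac18$, then $s_+=\frac14$ and $\lambda^*\asymp\theta^{3/4}$. If the toll $\frac12$ is also available, then $s_+=\frac58$ and $\lambda^*\asymp\theta^{1/2}$. A bounded change in the toll set can thus change the exponent of the optimal cost.

\subsection{Piecewise linear approximation}
The test network of \citet{GHU} has two routes with travel times $f^4+\frac12$ and $2f^4+1$, and toll levels $2,3,4$. Here $\kappa=2(1+2^{-1/4})^{-4}$ and $\max_uT(0,u)=9.5$. In the original units, Proposition \ref{pr:bpr} gives
\[
\lambda^*\sim\Big(\frac{\theta}{9.5\,(1+2^{-1/4})}\Big)^4 .
\]
Every fixed piecewise linear approximation of these travel times has optimal cost $O(\theta)$. It therefore understates the optimal cost by a factor of order at least $\theta^3$.

\section{Conclusions and future directions}\label{sec:concl}
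Bellman's equation for this pricing model holds at every demand level. For $a\ge1$ its contraction gap is at worst polynomially small. With piecewise linear travel times, the number $s_+$ determines the order of the optimal cost, and a single threshold at $\sqrt{\theta/\kappa}$ attains that order. With BPR exponent $a>1$, demand is zero on asymptotically half of the days, whichever policy is used. This reflects the inverse demand response and the one-day memory of the model, and should be kept in mind when the model is calibrated.

Several questions remain. For $s_+<1/2$ without Assumption \ref{as:mono}, we have the order of the optimal cost but not its constant. We have not determined the exactly optimal policy at a fixed $\theta$. Capacities or tolls that grow with $\theta$, and travelers with longer memory, would require a different analysis.

\appendix
\section{Networks with overlapping routes and multiple OD pairs}\label{app}
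Consider a finite network with finitely many routes, in which each OD pair receives a fixed share of the demand $x$. The feasible link flows form the set $x\mathcal K$, where $\mathcal K$ is the polytope of link flows at unit demand. Link $e$ has a continuous, strictly increasing travel time $c_e$ and a toll $u_e$, with $c_e(0)+u_e>0$. The equilibrium link flow $f=f(x,u)$ is the unique minimizer over $x\mathcal K$ of $\sum_e\int_0^{f_e}(c_e+u_e)$. It satisfies
\begin{equation}\label{eq:vi}
\sum_e(c_e(f_e)+u_e)(f'_e-f_e)\ge0\qquad\text{for all }f'\in x\mathcal K.
\end{equation}
If $n_e$ routes contain link $e$, then $T(x,u)=\sum_en_e(c_e(f_e)+u_e)$.

\begin{lemma}
Assumption \ref{as:growth} holds with $a=1$ if all $c_e$ are piecewise linear with finitely many segments. It holds with exponent $a>0$ if $c_e(f)=k_ef^a+b_e$ with $k_e>0$ for all $e$. Assumption \ref{as:mono} holds for parallel routes if $U$ has a componentwise largest element.
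\end{lemma}

\begin{proof}
We have $T(x,u)\ge T(0,u)>0$. In both cases $c_e(f)=k_ef^a+O(1)$ with $k_e>0$. Let $\phi\in\mathcal K$ be the equilibrium at unit demand for the costs $k_ef^a$. By homogeneity, $x\phi$ is the equilibrium for these costs at demand $x$. Adding its variational inequality to \eqref{eq:vi} gives
\[
\sum_ek_e\big(f_e^a-(x\phi_e)^a\big)(f_e-x\phi_e)\le C\sum_e|f_e-x\phi_e| .
\]
Put $\kappa=\sum_en_ek_e\phi_e^a>0$. If $a<1$, divide by $x^{1+a}$. Compactness of $\mathcal K$ then gives $f/x\to\phi$, so $T/x^a\to\kappa$. If $a\ge1$, the left side is at least $\sum_ek_e|f_e-x\phi_e|^{1+a}$. Thus $f=x\phi+O(1)$ and $T=\kappa x^a+O(x^{a-1})$.

In the piecewise linear case, fix $u$, a segment of each link function, and a set of shortest routes that carries all flow. The equilibrium conditions are then linear in $x$ and the route flows. So the graph of $x\mapsto f(x,u)$ over real $x\ge0$ is a finite union of polyhedra, and $f$ is affine for large $x$. Hence $T=\kappa(x+s(u))$ for large $x$.

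For parallel routes, $T=\sum_r\max\{\bar w,c_r(0)+u_r\}$, where $\bar w$ is the smallest route cost at equilibrium. For $x>0$ it solves
\[
\sum_rc_r^{-1}\big(\max\{\bar w-u_r,c_r(0)\}\big)=x,
\]
and for $x=0$ it equals $\min_r(c_r(0)+u_r)$. Thus $\bar w$, and with it $T$, is nondecreasing in $x$ and in each toll.
\end{proof}

\end{document}
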